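# Biocontrol with Feedback: Release Policies and the Value of Monitoring in Predator-Prey Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An invasive pest and the predator released against it form two interacting cascades. Bjorck et al. (2017) schedule all releases before either cascade unfolds. We ask what a manager gains by monitoring each species, and whether the gain can be collected in polynomial time. We use their model with recurring budgets, and assume that no predator is present initially. On $n$ nodes, monitoring the prey can be worth a factor arbitrarily close to $n-1$. Monitoring the predator as well is worth at most a further factor of 2, and this is tight.

For unit release costs and any fixed $\epsilon>0$, we give two policies that run in time polynomial in the network size and the horizon. The first monitors both species and achieves $1-1/e-\epsilon$ times the value of the optimal policy, which is best possible unless NP = RP. The second never observes the predator and achieves $1/2-\epsilon$ times the same benchmark, which is best possible for such policies even with unlimited computation. For arbitrary costs in $k$ resources, we obtain ratios $0.468$ and $0.387$ when $k$ is fixed, and $\Omega(1/k)$ in general.

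## Introduction

A biocontrol program lasts many years, and the landscape changes while it runs. The pest appears in unexpected places, some predator colonies spread, and others stall. Bjorck et al. (2017) model this process as a predator cascade that can only enter patches already reached by a prey cascade. They optimize a release schedule that is fixed in advance and obeys a separate budget in every time step. They mention dynamic strategies in a remark on hardness, but give no algorithm for them.

A manager who wants to react to the cascades must survey the landscape, and there are two species to look for. This raises a question that has no counterpart for a single cascade: **which species is worth monitoring?** It also raises a computational question. The dynamic problem has up to $3^n$ states per step, and a tree of sampled futures grows exponentially with the horizon.

We answer both questions, assuming that the predator is initially absent. Our contributions are the following.

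1. **An approximation algorithm for the optimal dynamic policy.** For unit costs its ratio is $1-1/e-\epsilon$, matching the hardness of maximum coverage. It also gives a constant ratio for arbitrary costs in any fixed number of resources. It needs no oracle for the objective.
2. **The worst-case value of each survey.** Monitoring the prey is worth a factor between $n-1$ and $n$. Monitoring the predator as well is worth exactly a factor of 2. The whole factor of 2 can be lost when predator surveys arrive one step late.
3. **An efficient policy that ignores the predator.** For unit costs it achieves $1/2-\epsilon$ times the fully informed optimum. Approximating the best prey-monitoring policy and then applying the gap would give only $(1-1/e)/2\approx0.316$. We show that the two losses need not multiply.

Both policies come from one approximation scheme for a concave relaxation with exponentially many variables. It uses nested simulations of depth $O(1/\epsilon)$, whatever the horizon. The degree of the polynomial running time grows with $1/\epsilon$, so these are results about approximability, and we report no experiments.

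## Problem Formulation

### The Predator-Prey Model

The landscape is a directed graph $G=(V,E)$ with $n$ nodes, and time runs over $0,\dots,T$. For every $t<T$ and edge $(u,v)$ there is a prey coin $\omega_t(u,v)$, equal to 1 with probability $p_{uv}$, and a predator coin $\xi_t(u,v)$, equal to 1 with probability $p'_{uv}$. All coins are independent.

Let $I_t$ be the set of nodes that the prey has reached by time $t$, whether or not the predator has followed. Let $X_t$ be the set of release sites at time $t$. Let $Q_t^-$ and $Q_t$ be the predator nodes just before and just after that release. The set $I_0$ is given, $Q_0^-=\emptyset$, and

$$
\begin{aligned}
I_{t+1}&=I_t\cup\{v:\ \omega_t(u,v)=1\text{ for some }u\in I_t\},\\
Q_t&=Q_t^-\cup(X_t\cap I_t),\\
Q_{t+1}^-&=Q_t\cup\{v\in I_t:\ \xi_t(u,v)=1\text{ for some }u\in Q_t\}.
\end{aligned}
$$

The damaged nodes at time $t$ are $I_t\setminus Q_t$, and releases do not affect $I_t$. The objective of Bjorck et al. is therefore the expectation of $g(X)=\sum_t|Q_t|$.

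As in their paper and in (Kempe, Kleinberg, and Tardos 2003), fixing the coins turns $g$ into a coverage function. Put $U=V\times\{0,\dots,T\}$ and $N=|U|$. Let $C_t(S)\subseteq U$ consist of the pairs $(v,s)$ with $v\in Q_s$ when $S$ is released at time $t$ and nothing else is released. The recursion gives three properties.

- **(C1)** $C_t(S)=\bigcup_{v\in S}C_t(\{v\})$ and $g(X)=|\bigcup_t C_t(X_t)|$.
- **(C2)** $C_t(S)$ depends only on $\omega$ and $\xi_{\ge t}$.
- **(C3)** $C_t(\{v\})$ contains $(v,t)$ if $v\in I_t$, and is empty otherwise.

### Problem Definition

There are $k$ resources. A release $S$ is feasible at time $t$ if $A_t\mathbf 1_S\le b_t$, where the $k\times n$ matrix $A_t$ and the vector $b_t$ are nonnegative. We speak of **unit costs** when the feasible releases are the subsets of size at most $b_t$ of a permitted set $V_t\subseteq V$. In that case we may assume $b_t\in\{0,\dots,n\}$.

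A policy chooses a feasible $X_t$ at each time, possibly at random. Its *value* is $\mathbb E[g(X)]$. We distinguish three kinds.

- A **static** policy observes nothing.
- A **prey-monitoring** policy observes $I_0,\dots,I_t$ before choosing $X_t$.
- A **fully monitoring** policy also observes $Q_0^-,\dots,Q_t^-$.

The optimal values satisfy $\mathrm{OPT}_{\rm static}\le\mathrm{OPT}_{\rm prey}\le\mathrm{OPT}_{\rm full}$.

Let $\ell$ be the input length, with $T$ in unary and all data rational. The running time of a policy is its total computation along one trajectory. We allow it to flip coins of rational bias.

It is convenient to let policies observe coins instead of populations, because releases do not influence coins. Define the *history* at time $t$ by

$$H_t=\omega_{<t}\ \text{ in the prey regime},\qquad H_t=(\omega_{<t},\xi_{<t})\ \text{ in the full regime}.$$

In either regime, the decision of a monitoring policy is a function of $H_t$ and private randomness. The converse holds in the following sense.

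**Lemma 1** *In either regime, a policy that is told $H_t$ at time $t$ can be implemented by a monitoring policy, with the same value and polynomial overhead.*

**Proof.** After each step, sample that step's coins for the monitored species from their conditional distribution given the observed transition. Give the sampled coins to the policy.

This sampling is efficient. For each $v\notin I_t$, the prey coins on edges from $I_t$ to $v$ are conditioned either to be all zero or not to be all zero. In the full regime, the same holds for the predator coins on edges from $Q_t$ to each $v\in I_t\setminus Q_t$. These groups are disjoint, and all other coins are unconditioned.

Given everything before the step, the sampled coins are distributed as fresh coins, and they produce the observed transition. The predator depends on the prey coins only through the sets $I_t$. Hence substituting the sampled coins for the real ones preserves the joint distribution of coins, releases and populations. ∎

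## Algorithms

We begin with two obstacles, both proved in the appendix. The first is inherited from maximum coverage.

**Proposition 1** *Let $\epsilon>0$. Unless NP = RP, no polynomial-time policy achieves $(1-1/e+\epsilon)\mathrm{OPT}_{\rm full}$ on all unit-cost instances, even when both cascades are deterministic.*

The *myopic greedy* policy chooses the release with the largest expected gain over the remaining horizon, given the present populations and assuming no later releases. It does not reach this threshold.

**Proposition 2** *For every $\epsilon>0$ there is an instance on which myopic greedy has value at most $(1/2+\epsilon)\mathrm{OPT}_{\rm full}$. The instance is deterministic, has $I_0=V$, and allows one release per step at any node.*

A good decision has to anticipate later decisions, which in turn anticipate still later ones. Our task is to stop this recursion at constant depth.

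### A Concave Relaxation over Policies

We divide the decisions into **slots** $j=1,\dots,J$ with nondecreasing times $t(j)$. Slot $j$ selects one *option* from a menu $\mathcal M_j$ of subsets of $V$. The release at time $t$ is the union of the options selected at that time.

For unit costs, time $t$ has $b_t$ slots, each offering $\emptyset$ and the singletons of $V_t$. For general costs, time $t$ has one slot offering all feasible releases. In both cases $J\le N$, and the possible unions are exactly the feasible releases. With a slot index, $C_j$ and $H_j$ stand for $C_{t(j)}$ and $H_{t(j)}$.

For $\alpha\in(0,1]$, an **$\alpha$-oracle** takes a slot $j$ and an explicit nonnegatively weighted coverage function on $V$. It returns an option whose expected value is at least $\alpha$ times the maximum over $\mathcal M_j$. This is an ordinary one-step problem with no cascades. Polynomial-time oracles exist in three cases.

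- For unit costs, trying every option gives $\alpha=1$.
- For fixed $k$ and $\epsilon$, monotone submodular maximization under $k$ knapsack constraints admits $\alpha=1-1/e-\epsilon$ (Kulik, Shachnai, and Tamir 2013).
- For any $k$, monotone submodular maximization under $k$-column-sparse packing constraints admits $\alpha=\Omega(1/k)$ (Bansal et al. 2012).

**Theorem 1** *Given an $\alpha$-oracle and $\epsilon\in(0,1)$, the following policies can be run with $(\ell/(\alpha\epsilon))^{O(1/\epsilon)}$ steps and oracle calls:*

*(a) a fully monitoring policy of value at least $(1-\epsilon)(1-e^{-\alpha})\,\mathrm{OPT}_{\rm full}$;*

*(b) a prey-monitoring policy of value at least*

$$(1-\epsilon)\max\Big\{(1-e^{-\alpha})\,\mathrm{OPT}_{\rm prey},\ \frac{\alpha}{1+\alpha}\,\mathrm{OPT}_{\rm full}\Big\}.$$

The three oracles give the following polynomial-time ratios against $\mathrm{OPT}_{\rm full}$.

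| Budgets | Monitoring both species | Monitoring only the prey |
|---|---|---|
| Unit costs, fixed $\epsilon$ | $1-1/e-\epsilon$ | $1/2-\epsilon$ |
| Arbitrary costs, fixed $k$ | $0.468$ | $0.387$ |
| Arbitrary costs, any $k$ | $\Omega(1/k)$ | $\Omega(1/k)$ |

Both policies optimize the same relaxation. Fix a regime and put $\phi(z)=1-e^{-z}$.

**Definition 1** *A fractional policy $x$ gives each slot $j$ a probability distribution $x_j$ on $\mathcal M_j$ that is a function of $H_j$. For $u\in U$ define the random loads*

$$\lambda_j(u)=\sum_{S\in\mathcal M_j}x_j(S)\,\mathbf 1[u\in C_j(S)],\qquad L_x(u)=\sum_j\lambda_j(u).$$

*The relaxed objective and its optimum are*

$$\Phi(x)=\mathbb E\sum_{u\in U}\phi\big(\alpha L_x(u)\big),\qquad \Phi^*=\max_x\Phi(x).$$

Theorem 2 below gives a feasible policy of value almost $\Phi^*$. Theorem 3 compares $\Phi^*$ with the optimal policies. We combine them at the end of the section.

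### Optimizing the Relaxation

The policy maintains $R$ imaginary release plans, called **layers**. Layer $r$ has weight $r$ and selects an option $S_j^r$ for every slot. The option actually released is taken from a random layer.

Each layer improves on those below it. When it decides, it accounts for the past and future of the lower layers, but only for *its own past*. Its own past is a single known sequence, so using it requires no recursion. It also keeps the many slots of one layer from all pursuing the same targets.

Let $W_r=r(r+1)/2$, and define

$$\phi_r(z)=W_r\big(1-e^{-z/W_r}\big),\qquad \Delta_r(z)=\phi_r(z+r)-\phi_r(z).$$

On $z\ge0$, the function $\Delta_r$ is nonincreasing and takes values in $[0,r]$. The weighted number of times that $u$ is covered by the lower layers and by the earlier slots of layer $r$ is

$$Z_{r,j}(u)=\sum_{s<r}s\sum_{i=1}^J\mathbf 1[u\in C_i(S_i^s)]+r\sum_{i<j}\mathbf 1[u\in C_i(S_i^r)].$$

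Write $Z_r=Z_{r,J+1}$ and $Z_0=0$, so that $Z_{r,1}=Z_{r-1}$. The gain of option $S$ is the random weighted coverage function

$$\Gamma_{r,j}(S)=\sum_{u\in C_j(S)}\Delta_r\big(Z_{r,j}(u)\big).\tag{1}$$

The **record** $\rho_{r,j}$ consists of $H_j$, the choices $S_i^s$ with $s<r$ and $i\le j$, and the choices $S_i^r$ with $i<j$. Algorithm 1 estimates the expectation of (1) given the record, using $M=\lceil 8(n+1)(NJR/\alpha)^2\rceil$ simulations. Every call uses fresh private randomness.

---
**Algorithm 1** Choose$(r,j,\rho_{r,j})$

1. For $m=1,\dots,M$, run an independent simulation:
   - Keep the coins and choices in $\rho_{r,j}$. Draw all other coins afresh.
   - For $i=j+1,\dots,J$, and within each $i$ for $s=1,\dots,r-1$, set $S_i^s\leftarrow$ Choose$(s,i,\rho_{s,i})$, reading the record from this simulation.
   - Let $\Gamma^{(m)}$ be the function (1) in this simulation.
2. Return the oracle's option in $\mathcal M_j$ for $\widehat\Gamma=\frac1M\sum_m\Gamma^{(m)}$.

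---
**Algorithm 2** Release$(R)$

For $j=1,\dots,J$, upon learning $H_j$:

1. For $r=1,\dots,R$, set $S_j^r\leftarrow$ Choose$(r,j,\rho_{r,j})$.
2. Independently draw a layer $r$ with probability $r/W_R$, and release $S_j^r$.

---

The function $\widehat\Gamma$ is an explicit weighted coverage function on $MN$ elements. The analysis rests on a scalar inequality that links consecutive layers.

**Lemma 2** *For every integer $r\ge1$ and all $y,z\ge0$,*

$$\phi_{r+1}(z)-\phi_r(z)+y\,\Delta_r(z)\ \ge\ (r-2)\,\phi(y).$$

**Proof.** Put $a=z/W_r$ and $\psi(a)=1-(1+a)e^{-a}=\int_0^a se^{-s}\,ds$. A change of variable gives $\psi(\theta a)\ge\theta^2\psi(a)$ for $\theta\in[0,1]$. The derivative of $w(1-e^{-z/w})$ with respect to $w$ is $\psi(z/w)$. Therefore

$$\phi_{r+1}(z)-\phi_r(z)\ge\psi(a)\int_{W_r}^{W_{r+1}}\frac{W_r^2}{w^2}\,dw=\frac{r(r+1)}{r+2}\,\psi(a).$$

Since $1-e^{-s}\ge s/(1+s)$ for $s\ge0$, we also have

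$$\Delta_r(z)=W_r\big(1-e^{-r/W_r}\big)e^{-a}\ge\frac{r(r+1)}{r+3}\,e^{-a}.$$

The tangent to the concave function $\phi$ at $a$ gives $\phi(y)\le\psi(a)+ye^{-a}$. So the left side in the lemma is at least $\frac{r(r+1)}{r+3}\phi(y)$, and $\frac{r(r+1)}{r+3}\ge r-2$. ∎

**Theorem 2** *In either regime, Algorithm 2 has value at least $(1-8/R)\Phi^*$. It uses $(\ell R/\alpha)^{O(R)}$ steps and oracle calls.*

**Proof.** A call in layer $r$ makes at most $MJ$ calls to each lower layer. By induction it generates at most $(MJ+1)^{r-1}$ calls in total. Each does polynomial work and one oracle call, which gives the running time. For the value, fix a fractional policy $x$ with $\Phi(x)=\Phi^*$.

*The simulations have the right distribution.* Consider the call $(r,j)$ made by Algorithm 2. In the real run, $\Gamma_{r,j}$ is a function of three things: the record $\rho_{r,j}$, the coins outside $H_j$, and the private randomness of the calls $(s,i)$ with $s<r$ and $i>j$. This holds because no layer reads a higher layer or the actual releases.

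The last two ingredients are jointly independent of the record and of the randomness of call $(r,j)$. Each simulation evaluates the same function on fresh copies of them. So, given $\rho_{r,j}$, the functions $\Gamma^{(m)}$ are independent copies of $\Gamma_{r,j}$, and $S_j^r$ is independent of $\Gamma_{r,j}$. Writing $\overline\Gamma(S)=\mathbb E[\Gamma_{r,j}(S)\mid\rho_{r,j}]$, we obtain

$$\mathbb E[\Gamma_{r,j}(S_j^r)\mid\rho_{r,j}]=\mathbb E[\overline\Gamma(S_j^r)\mid\rho_{r,j}].$$

*The sampling error is small relative to $\Phi^*$.* Gains lie in $[0,rN]$, and there are at most $2^n$ options. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E\Big[\max_S|\widehat\Gamma(S)-\overline\Gamma(S)|\ \Big|\ \rho_{r,j}\Big]\le rN\sqrt{\frac{(n+1)\ln2}{2M}}\le\frac{\alpha}{4J}.$$

The last step has a spare factor $\sqrt{\ln 2}<1$, which absorbs rounding the weights of $\widehat\Gamma$ to polynomially many bits.

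An additive bound alone is not enough, since $\Phi^*$ can be exponentially small. Call slot $j$ *live* if one of its options meets $I_{t(j)}$. This event is determined by $H_j$. If the slot is not live, all its gains vanish by (C3), and there is no error. The oracle guarantee thus yields

$$\mathbb E[\Gamma_{r,j}(S_j^r)\mid\rho_{r,j}]\ge\alpha\max_{S\in\mathcal M_j}\overline\Gamma(S)-\frac{\alpha}{2J}\mathbf 1[j\text{ is live}].\tag{2}$$

Let $\mu$ be the probability that some slot is live. Consider the fractional policy that, in every live slot, selects an option meeting $I_{t(j)}$. By (C3), with probability $\mu$ it puts load at least 1 on some element. Hence $\Phi^*\ge\phi(\alpha)\mu\ge\alpha\mu/2$. Summed over $j$, the error terms in (2) therefore have expectation at most $\Phi^*$.

*Each layer makes progress.* Since $x_j$ is determined by the record,

$$\max_S\overline\Gamma(S)\ge\mathbb E\Big[\sum_Sx_j(S)\Gamma_{r,j}(S)\ \Big|\ \rho_{r,j}\Big].$$

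Moreover $Z_{r,j}\le Z_r$ and $\Delta_r$ is nonincreasing, so for every outcome

$$\sum_Sx_j(S)\Gamma_{r,j}(S)\ge\sum_u\lambda_j(u)\,\Delta_r(Z_r(u)).$$

The realized gains of layer $r$ telescope to $\sum_u[\phi_r(Z_r(u))-\phi_r(Z_{r-1}(u))]$. Summing (2) over $j$ and taking expectations gives

$$\mathbb E\sum_u\big[\phi_r(Z_r(u))-\phi_r(Z_{r-1}(u))\big]\ge\mathbb E\sum_u\alpha L_x(u)\,\Delta_r(Z_r(u))-\Phi^*.$$

Add $\mathbb E\sum_u[\phi_{r+1}(Z_r(u))-\phi_r(Z_r(u))]$ to both sides, and apply Lemma 2 with $z=Z_r(u)$ and $y=\alpha L_x(u)$. This gives

$$\mathbb E\sum_u\big[\phi_{r+1}(Z_r(u))-\phi_r(Z_{r-1}(u))\big]\ge(r-3)\Phi^*.$$

Now sum over $r=1,\dots,R$ and divide by $W_{R+1}$:

$$\mathbb E\sum_u\Big(1-e^{-Z_R(u)/W_{R+1}}\Big)\ge\frac{R(R-5)}{(R+1)(R+2)}\Phi^*\ge\Big(1-\frac8R\Big)\Phi^*.\tag{3}$$

*The releases achieve this value.* Condition on all coins and on the choices of all layers. The slots then cover $u$ independently, with probabilities that sum to $Z_R(u)/W_R$. So $u$ is missed with probability at most $e^{-Z_R(u)/W_R}\le e^{-Z_R(u)/W_{R+1}}$. By (C1), the value is at least the left side of (3). ∎

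It remains to bound $\Phi^*$ from below. Part (b) of the next theorem reveals the predator coins *backwards* in time. A decision depends on earlier predator coins, while its effect depends only on later ones.

**Theorem 3** *Let $\alpha\in(0,1]$.*

*(a) In either regime, $\Phi^*$ is at least $1-e^{-\alpha}$ times the optimal value of that regime.*

*(b) In the prey regime, $\Phi^*\ge\frac{\alpha}{1+\alpha}\mathrm{OPT}_{\rm full}$.*

**Proof.** (a) Split the releases of an optimal policy of the regime into options $O_j\in\mathcal M_j$ by a fixed rule. Put $x_j(S)=\Pr[O_j=S\mid H_j]$. Given all coins, $L_x(u)$ is the expected number of slots in which the policy covers $u$. Its conditional probability of covering $u$ is thus at most $\min\{1,L_x(u)\}$. The claim follows from $\phi(\alpha L)\ge\phi(\alpha)\min\{1,L\}$.

(b) Let $O_j$ be the options of an optimal fully monitoring policy, and put

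$$x_j(S)=\Pr[O_j=S\mid\omega_{<t(j)}].$$

This is a fractional policy of the prey regime. Fix $u\in U$, write $\lambda_j=\lambda_j(u)$, and let $B_j$ be the event $u\in C_j(O_j)$.

Let $\mathcal G_j$ be the $\sigma$-field generated by all prey coins and by $\xi_{\ge t(j)}$. The option $O_j$ depends only on $\omega_{<t(j)}$, $\xi_{<t(j)}$ and private randomness. Its conditional distribution given $\mathcal G_j$ is therefore $x_j$. Together with (C2), this gives

$$\Pr[B_j\mid\mathcal G_j]=\lambda_j.\tag{4}$$

Define $q_j=\exp(-\alpha\sum_{i\ge j}\lambda_i)$, so that $q_1\le\dots\le q_{J+1}=1$. For $i\ge j$, both $x_i$ and $C_i$ are $\mathcal G_j$-measurable. Hence $q_j$ is $\mathcal G_j$-measurable. Since $q_j\ge q_1$, every outcome satisfies

$$\mathbf 1\Big[\bigcup_jB_j\Big]\le 1-q_1+\sum_jq_j\mathbf 1[B_j].$$

By (4), $\mathbb E[q_j\mathbf 1[B_j]]=\mathbb E[q_j\lambda_j]$. Also $\alpha\lambda_jq_j\le(e^{\alpha\lambda_j}-1)q_j=q_{j+1}-q_j$. Taking expectations and telescoping,

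$$\Pr\Big[\bigcup_jB_j\Big]\le\Big(1+\frac1\alpha\Big)\mathbb E[1-q_1]=\frac{1+\alpha}{\alpha}\,\mathbb E\,\phi(\alpha L_x(u)).$$

Summing over $u$ proves the claim. ∎

**Proof of Theorem 1.** Run Algorithm 2 with $R=\lceil8/\epsilon\rceil$, and implement it by Lemma 1. By Theorem 2 its value is at least $(1-\epsilon)\Phi^*$. Apply Theorem 3(a) in the full regime, and both parts of Theorem 3 in the prey regime. ∎

## The Value of Monitoring

### Monitoring the Prey

A release fails where there is no prey, so knowing the position of the prey can matter a great deal. The short proof is in the appendix.

**Proposition 3** *For all budgets, $\mathrm{OPT}_{\rm full}\le n\,\mathrm{OPT}_{\rm static}$. For every $n\ge2$ there are unit-cost instances with $\mathrm{OPT}_{\rm prey}/\mathrm{OPT}_{\rm static}$ arbitrarily close to $n-1$.*

### Monitoring the Predator

Predator surveys let a manager intervene where the predator has stalled. This advantage is bounded.

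**Theorem 4** *For all budgets, $\mathrm{OPT}_{\rm full}\le2\,\mathrm{OPT}_{\rm prey}$. Conversely, for every $\epsilon>0$ there is an instance with $\mathrm{OPT}_{\rm prey}\le(1/2+\epsilon)\mathrm{OPT}_{\rm full}$. The instance has a deterministic prey cascade and allows one release per step at any node. The same bound holds there for policies that also see $Q_0,\dots,Q_{t-1}$ at time $t$.*

**Proof.** Take $\alpha=1$ and the fractional policy $x$ from the proof of Theorem 3(b). In each slot, release an independent sample from $x_j$. Given the coins, $u$ is missed with probability $\prod_j(1-\lambda_j(u))\le e^{-L_x(u)}$. The value is thus at least $\Phi(x)\ge\mathrm{OPT}_{\rm full}/2$, and Lemma 1 gives the first claim.

*The instance.* Choose a rational $\delta\in(0,1)$ and positive integers $m,d,K$ with $\delta d$ an integer. Set $T=2m+2$ and take a complete $d$-ary tree of depth $m$. Call a set of depth-$h$ vertices *balanced* if it contains exactly $\delta d$ children of every vertex at depth $h-1$. The predator moves on the following network.

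- Each non-root vertex $v$ has nodes $a_v$ and $b_v$, joined by an edge $a_v\to b_v$ of probability 1.
- If $v$ has a non-root parent $w$, there is an edge $b_w\to a_v$ of probability $1-\delta$.
- For each $v$ at depth $m$, the node $b_v$ has edges of probability 1 to $K$ private *sinks*.
- Each balanced set, at each depth $1\le h\le m$, has a *hub*. The hub has an edge of probability 1 to $b_v$ for every $v$ in the set.

All nodes $a_v,b_v$ and all sinks belong to $I_0$. The hubs do not. Add a path $c_0\to\dots\to c_{2m-1}$, of which only $c_0$ is in $I_0$, and edges from $c_{2h-1}$ to all hubs of depth $h$. These added edges always carry the prey and never carry the predator. Thus the prey reaches the hubs of depth $h$ exactly at time $2h$.

By induction on depth, predators that descend from hub releases cannot reach $b_v$ at depth $h$ before time $2h+1$. Call $v$ *on time* if they reach $b_v$ at that time. The root is not on time. Let $Y_h$ be the balanced set of depth $h$ whose hub is released at time $2h$, or $\emptyset$ if there is none. A vertex $v$ at depth $h$ with parent $w$ is on time exactly when

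$$v\in Y_h,\quad\text{or}\quad w\text{ is on time and }\xi_{2h-1}(b_w,a_v)=1.\tag{5}$$

Let $s_h$ be the expected fraction of depth-$h$ vertices that are on time, so $s_0=0$. Hub releases earn expected value $Kd^ms_m$ from the sinks. Any other release reaches at most $Kd^{m-1}$ sinks, each for at most $T+1$ steps. The nodes other than sinks contribute at most a constant independent of $K$. So, uniformly over all policies,

$$\Big|\frac{\text{value}}{Kd^m}-s_m\Big|\le\frac{(T+1)^2}{d}+O_{\delta,m,d}(1/K).\tag{6}$$

*Without current predator surveys.* Suppose that at time $t$ the policy sees at most the prey and $Q_0,\dots,Q_{t-1}$. Then $\xi_{2h-1}$ is independent of the pair formed by $Y_h$ and the set of on-time vertices at depth $h-1$.

By (5), a parent that is not on time has at most a $\delta$ fraction of its children on time. For a parent that is on time, the expected fraction is at most $\delta+(1-\delta)^2$. Hence $s_h\le\delta+(1-\delta)^2s_{h-1}$, and

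$$s_m\le\frac{\delta}{1-(1-\delta)^2}=\frac1{2-\delta}.$$

*With current predator surveys.* Release only at hubs. At time $2h$, choose a balanced set of depth $h$ containing as many vertices with $a_v\notin Q^-_{2h}$ as possible.

Below a parent that is not on time, a $1-\delta$ fraction of the children are not on time. Below a parent that is on time, the number of such children is $(\mathrm{Bin}(d,\delta)-\delta d)_+$, which has expectation at most $\sqrt d$. Hence $1-s_h\le(1-\delta)(1-s_{h-1})+d^{-1/2}$, and

$$s_m\ge1-(1-\delta)^m-\frac1{\delta\sqrt d}.$$

Choose $\delta$ small, and then $m$, $d$ and $K$ large, in that order. The two bounds on $s_m$ approach $1/2$ and $1$, and (6) completes the proof. ∎

## Related Work

The model and its coverage structure are due to Bjorck et al. (2017). Their remark on dynamic strategies appeals to the $\Omega(k/\log k)$ hardness of $k$-set packing. That bound concerns general column-sparse matrices. Recurring budgets are block diagonal, and for fixed $k$ our ratios do not deteriorate with $k$, although the running time does.

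The closest cascade model is that of Salha, Tziortziotis, and Vazirgiannis (2018), which corresponds to $I_0=V$. They state a $1-1/e$ guarantee for myopic greedy, derived from adaptive submodularity (Golovin and Krause 2011). Proposition 2 shows that this guarantee does not hold against the best policy with one seed per step. The usual argument appends the optimal choices to the greedy ones, but a postponed release can lose its value. Tong et al. (2020) study adaptive seeding with a deadline and a total budget, and give hardness results and heuristics.

Adaptivity gaps are known for submodular objectives with independent item states. The gap is $e/(e-1)$ under a matroid constraint (Asadpour and Nazerzadeh 2016) and 2 under prefix-closed constraints (Bradac, Singla, and Zuzic 2019). Our releases share coins, so their effects are not independent. For independent cascades with myopic feedback, Peng and Chen (2019) prove bounds of $e/(e-1)$ and 4. Theorem 4 differs in that it compares two adaptive policies, one of which is denied one of two cascades.

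Approximation relative to the optimal online policy has been studied for matching with independent arrivals (Papadimitriou et al. 2021) and for a constant number of correlated stages (Swamy and Shmoys 2005). Nested simulation of horizon-independent depth appears in optimal stopping (Goldberg and Chen 2018). Cetin, Chen, and Goldberg (2025) and Zhang and Jaillet (2025) evaluate the iterates of a gradient method recursively, and only at the histories where they are needed. We use that idea. The guarantee of Cetin et al. is an additive error $\epsilon T$ for normalized packing programs with sparse columns. Here one release can cover most of $U$ and the optimum can be exponentially small, so we need a multiplicative bound with no sparsity assumption.

The concave function $1-e^{-L}$ is the Poisson rounding objective of Dughmi, Roughgarden, and Yan (2011). Building greedy layers and selecting one at random in each slot comes from Streeter, Golovin, and Krause (2009). Badanidiyuru and Vondrák (2014) use a greedy sweep inside each of constantly many continuous steps. Our layer weights correspond to the usual step sizes for the method of Frank and Wolfe (1956). What we add is to order each sweep by time, so that it needs no further nesting, and to drive the layers to the optimum of the concave relaxation. The latter is what yields the ratio $1/2-\epsilon$ without predator surveys.

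## Conclusions

When the predator is introduced from outside, the two surveys have very different worst-case values. Observing the prey can be worth a factor linear in the size of the network, while observing the predator as well is worth a factor of 2. For unit costs, polynomial-time policies come within $\epsilon$ of the best possible ratio under either kind of monitoring. We do not know whether the running time can be made polynomial in $1/\epsilon$, and we do not claim that the constants for general costs are optimal.

## Appendix

**Proof of Proposition 1.** Feige (1998) shows that, for every $\eta>0$, it is NP-hard to distinguish set systems in which some $b$ sets cover all elements from those in which any $b$ sets cover at most a $1-1/e+\eta$ fraction.

Create one node per set and $K=\lceil4b/\epsilon\rceil$ nodes per element. Add a predator edge of probability 1 from each set to all copies of its elements. Let $I_0=V$ and $T=1$. Allow $b$ releases on set nodes at time 0 and none at time 1. A release $X_0$ that covers $c$ elements has value $Kc+2|X_0|$.

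If a full cover exists, a policy with the stated ratio covers an expected fraction of at least $1-1/e+\epsilon/2$. It therefore covers more than a $1-1/e+\epsilon/4$ fraction with probability at least $\epsilon/4$. With $\eta=\epsilon/4$, this distinguishes the two cases with one-sided error. ∎

**Proof of Proposition 2.** Let $d>T\ge2$, let $I_0=V$, and give every edge predator probability 1. From a node $a$ start $d$ otherwise disjoint directed paths of $T-1$ edges. The end of each path points to $TK$ private leaves. A separate node $b$ points to $(d+1)K$ private leaves. The nodes other than leaves contribute $O_{d,T}(1)$ to any value, so for large $K$ it suffices to count leaves.

At time 0, releasing at $a$ earns $dTK$ and releasing at $b$ earns $(d+1)TK$. A release at any other node, at any time, earns at most $T(T+1)K$. Greedy therefore starts with $b$. After time 0 a release at $a$ reaches no leaf, so greedy earns at most $(d+1)TK+T^2(T+1)K$.

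Releasing at $a$ and then at $b$ earns $dTK+(d+1)(T-1)K$. As $K\to\infty$ and then $d\to\infty$, the ratio of these two bounds tends to $T/(2T-1)$. This is below $1/2+\epsilon$ for large $T$. ∎

**Proof of Proposition 3.** Let $X^v$ be the static schedule that releases at $v$ whenever $\{v\}$ is feasible. Costs are nonnegative, so every feasible schedule $X$ is contained in $\bigcup_vX^v$. By (C1), $g(X)\le\sum_vg(X^v)$ for every outcome of the coins. Taking expectations gives the upper bound.

For the lower bound, take a star with $n-1$ leaves, of which only the center is in $I_0$. Each edge carries the prey outward with probability $p$. Let $T=1$, and allow a single release, on a leaf at time 1. Then $\mathrm{OPT}_{\rm static}=p$ and $\mathrm{OPT}_{\rm prey}=1-(1-p)^{n-1}$. The ratio tends to $n-1$ as $p\to0$. ∎
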